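# Limits of Bow-Free Causal Discovery without Generic Error Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Drton showed that the bow-free acyclic graph of a linear structural equation model can be recovered under nonlinear confounding, provided the edge weights and the error moments are generic. We determine how far the assumption on the errors can be relaxed.

We fix the error distribution and introduce two explicit conditions on it, together called regularity. For errors satisfying Carleman's tail condition, regularity is necessary and sufficient for every bow-free graph with the given confounding pattern to be identified, as the least confounded representation, for almost all weights.

Our main result shows that the tail condition is sharp. For three or more variables and a smoothly growing function $q$, an estimator can be consistent for all regular errors with $\mathbb E\,e^{q(|\varepsilon|)}<\infty$ and almost all weights if and only if $\int_1^\infty q(x)x^{-2}dx=\infty$. For bounded errors that are regular with a small margin $\eta$, recovering a three-node graph with a random weight can require $\exp(\eta^{-\alpha})$ observations, for any $\alpha<1$. Finally, generic weights cannot be dispensed with: we construct a distribution with no Gaussian projection that has two sparsest representations, both with regular errors, in which an edge points in opposite directions.

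## 1. Introduction

Without confounding, it is known exactly which error distributions allow linear causal graphs to be recovered: at most one error may be Gaussian. With nonlinear confounding, the corresponding theorem for bow-free graphs excludes an unspecified null set of parameters. It therefore gives no guarantee for a particular error distribution. We find the condition that replaces "at most one Gaussian," and we construct examples that mark the exact range of tail behavior in which it suffices.

### 1.1 Linear structural equation models and graphs

A *bow-free acyclic path diagram* (BAP) is a mixed graph $G=(V,E_\to,H)$ with no directed cycle and at most one edge between any two nodes. Here $H$ is the set of bidirected edges and $p=|V|$. Nodes adjacent in $H$ are *siblings*, and $\mathrm{sib}(v)$ is the set of siblings of $v$. We observe i.i.d. copies of

$$Y=BY+\varepsilon ,$$

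where $\beta_{vu}$, the $(v,u)$ entry of $B$, is zero unless $u\to v$ is an edge.

Throughout, $\varepsilon$ is centered, has a positive definite covariance matrix, and is *Markov to $H$*. This means that $\varepsilon_A$ and $\varepsilon_{A'}$ are independent whenever $A$ and $A'$ are disjoint and no edge of $H$ joins them. It is equivalent to the connected set Markov property (Richardson, 2003), and it places no restriction on the form of the dependence between siblings.

A *representation* of $Y$ is a BAP $(V,E'_\to,H')$ with weights $B'$ such that $(I-B')Y$ is Markov to $H'$. The complete bidirected graph represents every $Y$, so identification must refer to the representation with the least confounding. We say that $(H,B)$ is *identified* if every representation has $H'\supseteq H$, and has $B'=B$ when $H'=H$. If all weights are nonzero, this determines $G$.

### 1.2 Previous work

Shimizu et al. (2006) treated independent errors. Linear latent confounders were studied by Hoyer et al. (2008), and more recently by Schkoda et al. (2024) and Dai et al. (2026). In that setting, Genin (2021) showed that edge orientations are not statistically decidable.

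The closest work is Wang and Drton (2023). Their BANG procedure allows nonlinear confounding and recovers any BAP when the weights and the error moments up to a fixed order are generic. Liu et al. (2021) and Morinishi and Shimizu (2025) build on this result. Mesters et al. (2026) replace independence by mean independence, and assume generic moments or a detectability condition.

Tramontano et al. (2024) characterize the identifiable weights of a known graph. They assume that $a^T\varepsilon$ and $b^T\varepsilon$ are independent only if $a_ub_v=0$ whenever $u=v$ or $u\leftrightarrow v$. This assumption concerns all pairs of linear forms. It implies our regularity conditions, and the distribution in Section 2 shows that it is strictly stronger.

Our lower bounds use classical ideas from harmonic analysis. Distinct laws whose characteristic functions agree on a cone appear in work on the Cramér–Wold theorem (Bélisle et al., 1997; Cuesta-Albertos et al., 2007). Lemma 6 is a standard construction going back to Ingham (1934). The instability in Section 5 is akin to that of limited-angle tomography (Davison, 1983).

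### 1.3 Contribution

We fix the error distribution and let only the weights be generic.

- For light-tailed errors, Theorem 4 characterizes the distributions under which all BAPs with a given bidirected part are identified for almost all weights. Non-Gaussian errors are neither necessary nor sufficient.
- Theorem 7 constructs regular, heavier-tailed errors on $p\ge3$ nodes under which no estimator can locate a single directed edge better than by guessing among $p-1$ candidates. The failure persists over any prescribed range of weights bounded away from zero and infinity. Theorem 8 shows that these two results meet at a sharp tail threshold.
- Theorem 9 shows that, for bounded errors, the same obstruction forces a nearly exponential sample size in the inverse of the regularity margin.
- Proposition 1 shows that the exceptional weights in Theorem 4 do occur and can reverse an edge.

Our examples do not contradict Wang and Drton. The non-identifiable ones have non-generic parameters, and their consistency result is pointwise. Nor does Theorem 4 contain their theorem, which needs only finitely many moments.

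### 1.4 Preliminaries

For $x\notin C$, let $r(x|C)$ be the least squares residual of $\varepsilon_x$ on $\varepsilon_C$.

**Definition.** An error vector that is Markov to $H$ is *regular* if:

- **(R1)** whenever $C$ contains a sibling of $x$, the residual $r(x|C)$ is not independent of $\varepsilon_C$;
- **(R2)** no two distinct nodes with the same set of siblings both have Gaussian errors.

Thus, under (R1), if $r(x|C)$ is independent of $\varepsilon_C$, then $C\cap\mathrm{sib}(x)=\emptyset$ and $r(x|C)=\varepsilon_x$.

We call $\varepsilon$ *light-tailed* if all its moments are finite and $\sum_k(\mathbb E|\varepsilon|^{2k})^{-1/(2k)}=\infty$. This property passes to linear images. We use three standard facts.

1. A light-tailed law is determined by its moments (Carleman's theorem; Schmüdgen, 2017). Hence two linear images of a light-tailed vector are independent if their mixed moments factorize, or equivalently if their mixed cumulants vanish.
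2. If $X_1,X_2$ are independent and $a_1X_1+a_2X_2$ is independent of $b_1X_1+b_2X_2$, then $X_i$ is Gaussian whenever $a_ib_i\neq0$ (the Darmois–Skitovich theorem; Kagan et al., 1973).
3. Independence is preserved under almost sure limits.

Estimators are measurable, possibly randomized, functions of the sample. We write $\kappa_k$ for the $k$th cumulant and $\hat g(t)=\int e^{it\cdot x}g(x)\,dx$.

## 2. Ancestral graphs with a reversed edge

With independent non-Gaussian errors, no assumption on the weights is needed. We first show that this fails under nonlinear confounding, already for ancestral graphs, in which no node is a sibling of one of its ancestors.

**Proposition 1.** *Let $\beta,\beta'\ne0$. There is a finite mixture of centered Gaussian vectors $Y\in\mathbb R^4$, with no Gaussian nonzero linear combination, that has both of the following representations. In each, the four remaining pairs are bidirected.*

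- *$1\to2\leftarrow3$, with weight $\beta$ on $1\to2$;*
- *$2\to1\leftarrow4$, with weight $\beta'$ on $2\to1$.*

*Both error vectors are regular, and no representation of $Y$ has fewer than four bidirected edges.*

The proof is in Appendix A. In view of this example, we ask from now on for recovery at almost all weights.

## 3. Bow-free graphs with light-tailed errors

### 3.1 Setup

A *candidate* is a pair $(\prec,H')$ consisting of a total order on $V$ and a bidirected graph. Let $C_v$ be the set of nodes that precede $v$ and are not adjacent to $v$ in $H'$. Every representation *belongs to* some candidate, meaning that its bidirected part is $H'$ and row $v$ of its weight matrix is supported on $C_v$.

Given a candidate, define residuals along $\prec$ by

$$\gamma_v=Y_v-d_v^TY_{C_v},\qquad d_v=M_v^{-1}\,\mathbb E(\gamma_{C_v}Y_v),\qquad M_v=\mathbb E(\gamma_{C_v}Y_{C_v}^T).\tag{1}$$

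The coefficients $d_v$ are the debiased direct effects of Wang and Drton; see also Brito and Pearl (2002). In a representation belonging to the candidate, the error at $v$ is uncorrelated with the errors at $C_v$. By induction, its errors equal the $\gamma_v$ for as long as the matrices $M_v$ are invertible.

Fix $G$ and $\varepsilon$, and regard (1) as a function of $B\in\mathbb R^{E_\to}$. The first lemma says that a candidate either fails for almost all weights or also fits at $B=0$.

**Lemma 2.** *Let $\varepsilon$ be light-tailed and satisfy (R1). Every candidate is of one of two kinds.*

1. *There is a node $v$ such that, for $B$ outside a proper algebraic set, the matrices $M_x$ with $x\preceq v$ are invertible and $(\gamma_x)_{x\preceq v}$ is not Markov to the induced subgraph of $H'$.*
2. *The set $U$ of weights at which all $M_x$ are invertible is Zariski open and contains $0$, the vector $\gamma$ is Markov to $H'$ for every $B\in U$, and $H'\supseteq H$.*

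The second lemma orients the edges. Its proof sets all weights but one to zero and lets the remaining weight vary.

**Lemma 3.** *Let $\varepsilon$ be light-tailed and regular. If $(\prec,H)$ is of the second kind, then $\prec$ is a topological order of $G$.*

Both lemmas are proved in Appendix B.

### 3.2 Graph identification

**Theorem 4.** *Let $\varepsilon$ be light-tailed and Markov to $H$. The following are equivalent.*

*(a) $\varepsilon$ is regular.*

*(b) For every BAP with bidirected part $H$, the pair $(H,B)$ is identified for almost every $B\in\mathbb R^{E_\to}$. When $E_\to=\emptyset$, this means that it is identified at $B=0$.*

*Under (a), the exceptional weights lie in a proper algebraic set.*

**Proof.** Assume (a). There are finitely many candidates. Discard the algebraic sets attached to those of the first kind, and the complements of the sets $U$ attached to those of the second kind.

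For any remaining $B$, a representation can belong only to a candidate of the second kind, so $H'\supseteq H$. If $H'=H$, then $\prec$ is a topological order of $G$ by Lemma 3. Since $G$ is bow-free, the true representation belongs to the same candidate. Both therefore have error vector $\gamma$, and $B'=B$.

Conversely, suppose (R1) fails for $x$ and $C$. Take $E_\to=\emptyset$, so that $Y=\varepsilon$. Consider the BAP with edges $c\to x$ for $c\in C$ and all other pairs bidirected. With the regression coefficients as weights it represents $Y$, and it lacks an edge of $H$. So (b) fails.

Suppose instead that (R2) fails for $u$ and $v$. These nodes are not siblings, and we may scale their errors to unit variance. Take the single directed edge $u\to v$, with any weight $\beta\neq0$. Reversing it, with weight $\beta/(1+\beta^2)$, replaces the two errors by the independent Gaussians

$$\varepsilon'_v=\varepsilon_v+\beta\varepsilon_u,\qquad \varepsilon'_u=(\varepsilon_u-\beta\varepsilon_v)/(1+\beta^2).$$

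We check that the new errors are Markov to $H$. Let $A,A'$ be disjoint and non-adjacent. If only $A$ meets $\{u,v\}$, then $A\cup\{u,v\}$ is still non-adjacent to $A'$. If $u\in A$ and $v\in A'$, then $\{u,v\}$, $A\setminus\{u\}$ and $A'\setminus\{v\}$ are pairwise non-adjacent, so their error vectors are mutually independent. In both cases $\varepsilon'_A$ and $\varepsilon'_{A'}$ are independent. Hence (b) fails again. ∎

**Example.** If $H=\emptyset$, then (R1) is void and (R2) says that at most one error is Gaussian.

Next, join uniform or gamma marginals, centered, by a nonsingular Gaussian copula whose nonzero correlations are the edges of $H$. Given $\varepsilon_C$, the support of $\varepsilon_x-d^T\varepsilon_C$ has a finite endpoint equal to a constant minus $d^T\varepsilon_C$. Independence from $\varepsilon_C$ therefore forces $d=0$, and then $C$ contains no sibling of $x$. So all these distributions are regular.

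Finally, draw an independent random sign for each edge of $H$. Given the signs, let $\varepsilon$ be Gaussian with unit variances, correlations $\pm\theta$ on the edges, and zero correlations elsewhere, where $0<\theta<1/p$. The errors are standard normal, uncorrelated and Markov to $H$. Siblings satisfy $\mathbb E(\varepsilon_u^2\varepsilon_v^2)=1+2\theta^2$, so (R1) holds. If the sibling sets are distinct, as in Figure 1 of Wang and Drton, Theorem 4 applies although *every error is Gaussian*.

**Corollary 5.** *For each $p$ there are estimators $\hat G_n$ such that $P(\hat G_n=G)\to1$ for every BAP $G$, every light-tailed regular error distribution, and almost every $B$.*

**Proof.** Run (1) for every candidate using sample moments, and discard the candidate if a matrix is singular. For each pair of disjoint sets $A,A'$ that are non-adjacent in $H'$, compare the empirical characteristic function of $(\hat\gamma_A,\hat\gamma_{A'})$ with the product of its two marginals, in $L^2$ of the standard Gaussian measure. Accept the candidate if all these distances are at most $n^{-1/4}$. Choose an accepted candidate with the fewest bidirected edges, and keep the directed edges whose estimated weights exceed $n^{-1/4}$ in absolute value.

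As long as the population matrices are invertible, $\hat d_v-d_v=O_P(n^{-1/2})$. Empirical characteristic functions have variance at most $1/n$, and $|e^{is}-e^{it}|\le|s-t|$. So the corresponding distances are also estimated with error $O_P(n^{-1/2})$.

For almost every $B$, the accepted candidates are thus, with probability tending to one, exactly those of the second kind. These include $(\prec,H)$ for any topological order $\prec$ of $G$. The proof of Theorem 4 now gives the claim. ∎

## 4. Discovery in the presence of heavy tails

Light tails allowed us to carry an independence statement from a set of weights of positive measure to the origin. We now show that, for heavier tails, the conclusion of Corollary 5 is false for every estimator.

### 4.1 Indistinguishable causes

Fix $0<a<R$, let $\mathcal K=\{b:a\le|b|\le R\}$, and let $\nu$ be the uniform distribution on $\mathcal K$. For instance, the simulations of Wang and Drton draw weights from $\nu$ with $a=0.6$ and $R=1$.

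Let $V=\{0,1,\dots,m\}$ with $m\ge2$. For $1\le j\le m$, let $G_j$ have the single directed edge $j\to0$, with all other pairs bidirected. Given a random vector $(X_1,\dots,X_m,Z)$ and $b\in\mathcal K^m$, put

$$Y_k=X_k\quad(1\le k\le m),\qquad Y_0=Z+\sum_kb_kX_k .\tag{2}$$

For every $j$, this vector solves the equations of $G_j$ with weight $b_j$ and errors

$$\varepsilon^{(j)}_k=X_k\quad(1\le k\le m),\qquad\varepsilon^{(j)}_0=Z+\sum_{k\ne j}b_kX_k .\tag{3}$$

The distribution of $\varepsilon^{(j)}$ does not depend on $b_j$. We will make all the vectors (3) Markov and regular at once, using the following lemma, proved in Appendix C.

**Lemma 6.** *Let $Q\ge0$ be continuous, nondecreasing and unbounded on $[0,\infty)$, with $\int_1^\infty Q(x)x^{-2}dx<\infty$. For every $\rho>0$ there is an even probability density $g\le Ce^{-Q(|x|)}$, for some constant $C$, whose Fourier transform is nonnegative and supported in $[-\rho,\rho]$.*

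**Theorem 7.** *Let $f$ be an even density with $f(x)\ge ce^{-Q(|x|)}$, where $c>0$ and $Q$ is as in Lemma 6. Suppose that, for some even $\ell\ge4$, it has a finite $\ell$th moment and a nonzero $\ell$th cumulant. Then there is a vector $(X_1,\dots,X_m,Z)$, each of whose coordinates has density $f$, with the following property. For all $j$ and all $b\in\mathcal K^m$, the vector $\varepsilon^{(j)}$ is Markov and regular for $G_j$ and has no Gaussian nonzero linear combination.*

*Consequently, for every sequence of estimators there are an index $j$ and a fixed error distribution of the form (3) such that*

$$\liminf_{n\to\infty}\int P_\beta(\hat G_n=G_j)\,d\nu(\beta)\le\frac1m ,$$

*where $\beta$ is the weight of the edge $j\to0$.*

The hypotheses hold for Student's $t$ with more than four degrees of freedom, and for $f\propto e^{-|x|^\alpha}$ with $0<\alpha<1$.

**Proof.** *Construction.* Let $\varphi=\hat f$, and choose $\tau>0$ so that $\varphi(t)>0$ for $|t|\le(2R+1)\tau$. With $g$ from Lemma 6, set

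$$h(x,y,z)=g(x)g(y)g(z)\cos(2R\tau x)\,\{\cos(2R\tau y)+\cos(\tau z)\}.\tag{4}$$

Then $\hat h$ is one quarter of the sum of the translates of $\hat g^{\otimes3}$ to the eight points

$$\tau(\pm2R,\pm2R,0),\qquad\tau(\pm2R,0,\pm1).$$

So $\hat h\ge0$, and $\hat h>0$ at these points. They all lie in the open cone

$$O=\{(t,t',s):\ |t|>R|s|,\ \ t'\notin s\mathcal K\}.$$

Choose $\rho$ so small that the support of $\hat h$ lies in $O$. Define

$$F(x,z)=f(z)\prod_kf(x_k)+\theta\sum_{k\ne l}h(x_k,x_l,z)\prod_{i\ne k,l}f(x_i),$$

where the sum runs over ordered pairs. Since $g$ is bounded by a multiple of $f$, for small $\theta>0$ the function $F$ lies between $1/2$ and $3/2$ times the product density. Since $\hat h(0)=0$, it integrates to one.

Let $(X,Z)$ have density $F$. Its characteristic function is

$$\Phi(t,s)=\Phi_0(t,s)+\theta\sum_{k\ne l}\hat h(t_k,t_l,s)\prod_{i\ne k,l}\varphi(t_i),\tag{5}$$

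where $\Phi_0$ is that of the product law. By the choice of support, $\Phi=\Phi_0$:

- (i) near the origin;
- (ii) wherever $|t_k|\le R|s|$ for all $k$;
- (iii) wherever $t_k\in s\mathcal K$ for all but at most one $k$.

By (ii) and (iii), every coordinate has density $f$.

*Markov property.* The only requirement is that $X_j$ be independent of $\varepsilon_0^{(j)}$. This holds under the product law. By (iii), the pair has the same distribution under $F$.

*Condition (R2).* By (i), moments up to order $\ell$ agree with those of the product law. Let $\kappa\neq0$ be the $\ell$th cumulant of $f$. A nonzero linear combination of $(X,Z)$ with coefficients $c_i$ has $\ell$th cumulant $\kappa\sum c_i^\ell\ne0$, so it is not Gaussian.

*Condition (R1).* Regression coefficients also agree with those of the product law. Let $C$ contain a sibling of $x$. There are three cases.

1. Suppose $x=j$, or $x\ge1$ and $0\notin C$. Then $r(x|C)=X_x$, and $C$ contains some $k\ge1$. Evaluate (5) at $t_x=t_k=2R\tau$, with all other coordinates zero. No term of the sum is negative and the term $(x,k)$ is positive. Hence $X_x$ and $X_k$ are dependent.

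2. Suppose $x=0$. Then $C$ contains some $k\ne j$, and
$$r(0|C)=Z+\sum_{i\notin C\cup\{j\}}b_iX_i .$$
By (ii), this residual has the same distribution as under the product law. The joint characteristic function of $(r(0|C),X_k)$ at $(\tau,2R\tau)$ is the value of $\Phi$ at a point with $s=\tau$, $t_k=2R\tau$, $t_j=0$, and $|t_i|\le R\tau$ otherwise. There, no term of the sum is negative and the term $(k,j)$ is positive. So the value exceeds $\Phi_0$, which equals the product of the two marginal characteristic functions.

3. Suppose $x\notin\{0,j\}$ and $0\in C$. Then
$$r(x|C)=X_x-\delta\Big(Z+\sum_{i\notin C\cup\{j\}}b_iX_i\Big),$$
where $\delta\ne0$ because $b_x\ne0$. Let $c_i$ and $c'_i$ be the coefficients of this residual and of $\varepsilon^{(j)}_0$ in terms of $(X,Z)$. Their mixed cumulant of order $(2,\ell-2)$ is $\kappa\sum c_i^2(c'_i)^{\ell-2}$. It is nonzero, because both variables involve $Z$.

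*Lower bound.* Let $s_n(j,b)$ be the probability that $\hat G_n=G_j$ when the data follow (2). The distribution of the data does not depend on $j$, so $\sum_js_n(j,b)\le1$. By Fubini's theorem and Fatou's lemma,

$$\sum_j\int\Big\{\liminf_n\int s_n(j,b)\,d\nu(b_j)\Big\}\,d\nu^{\otimes(m-1)}(b_{-j})\le1 .$$

Hence the expression in braces is at most $1/m$ for some $j$ and some $b_{-j}$. ∎

### 4.2 The tail threshold

Call $q:[0,\infty)\to[0,\infty)$ *smoothly growing* if it is continuous and nondecreasing and if, for large $x$, it is continuously differentiable with $xq'(x)$ increasing to infinity.

**Theorem 8.** *Let $p\ge3$ and let $q$ be smoothly growing. The following are equivalent.*

*(a) Some sequence of estimators is consistent for every BAP on $p$ nodes, every regular error distribution with $\mathbb E\,e^{q(|\varepsilon|)}<\infty$, and almost every $B$. The null set may depend on the graph and the error distribution.*

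*(b) $\displaystyle\int_1^\infty q(x)\,x^{-2}\,dx=\infty$.*

Thus consistent estimation is possible when $q(x)=x/\log x$ for large $x$, and impossible when $q(x)=x/(\log x)^{1+\delta}$ with $\delta>0$.

**Proof.** Assume (b). For large $k$, let $x_k$ be the largest solution of $xq'(x)=k$. The function $x^ke^{-q(x)}$ decreases beyond $x_k$, so it never exceeds $x_k^k$. Hence $(\mathbb E|\varepsilon|^k)^{1/k}=O(x_k)$.

For a large fixed $x_0$ and $x\ge x_0$, the number of $x_k\le x$ is $xq'(x)+O(1)$. Tonelli's theorem gives

$$\sum_k\frac1{x_k}=\int\frac{\#\{k:x_k\le x\}}{x^2}\,dx,\qquad\int_{x_0}^\infty\frac{q'(x)}x\,dx=\int_{x_0}^\infty\frac{q(x)-q(x_0)}{x^2}\,dx=\infty .$$

So $\sum1/x_k$ diverges, and by monotonicity so does the sum over even $k$. The errors are light-tailed, and Corollary 5 gives (a).

Now suppose the integral converges. Take $m=p-1$, and choose $L$ so that $|\varepsilon^{(j)}|\le L\max(|Z|,|X_1|,\dots,|X_m|)$ for all $j$ and $b\in\mathcal K^m$. Put $Q(x)=q(Lx)+\sqrt x$ and $f\propto e^{-Q(|x|)}$.

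This density is even, has all moments, and is not Gaussian. Since Gaussian laws are determined by their moments, $f$ has a nonzero cumulant of some even order at least four. Theorem 7 applies, and its errors satisfy

$$\mathbb E\,e^{q(|\varepsilon^{(j)}|)}\le p\int e^{q(L|x|)}f(x)\,dx<\infty .$$

Under (a), the averaged success probability in Theorem 7 would tend to one by dominated convergence. So (a) fails. ∎

## 5. Sample size for bounded errors

For bounded errors, Corollary 5 rules out the exact ambiguity of Theorem 7. An approximate version survives. Say that (R1) holds *with margin $\eta$* if, whenever $C$ contains a sibling of $x$, the law of $(r(x|C),\varepsilon_C)$ is at total variation distance at least $\eta$ from the product of its two marginals.

**Theorem 9.** *Let $m=2$ and $0<\alpha<1$. There is a constant $L$, depending only on $\alpha$ and $\mathcal K$, such that the following holds for all sufficiently small $\eta$. For every estimator based on $n\le\exp(\eta^{-\alpha})$ observations, there are $j\in\{1,2\}$ and a regular error distribution for $G_j$ such that:*

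- *its density is $L$-Lipschitz and supported in the ball of radius $L$;*
- *its covariance eigenvalues are at least $1/L$, and every error has $|\kappa_4|\ge1/L$;*
- *(R1) holds with margin $\eta$;*
- *$\int P_\beta(\hat G_n=G_j)\,d\nu(\beta)\le0.51$.*

**Proof.** *Construction.* Fix $\alpha'\in(\alpha,1)$ and let $\tau=1/(10\eta)$. Call a quantity *negligible* if it is $O(\exp(-c\tau^{\alpha'}))$ for some $c>0$, uniformly in $b\in\mathcal K^2$.

Let $f$ be the triangular density on $[-2,2]$. It has $\kappa_4<0$ and is at least $1/4$ on $[-1,1]$. Apply Lemma 6 with $Q(x)=x^{\alpha'}$ and $\rho=1/(1+2R)$, and normalize the Fourier transform of the resulting function. This gives a smooth even density $g$, supported in $[-\rho,\rho]$, with $|\hat g(t)|\le Ce^{-|t|^{\alpha'}}$. Define $h$ by (4) using this $g$, and put

$$S(x_1,x_2,z)=h(x_1,x_2,z)+h(x_2,x_1,z),\qquad D(x,y)=\int S(x,x_2,y-b_2x_2)\,dx_2 .$$

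The transform $\hat S$ is a sum of sixteen translates of $\hat g^{\otimes3}/4$. Their centers have the form $\tau w$, with $w$ in a fixed finite set disjoint from the closed cone

$$\Gamma=\{(t_1,t_2,s):t_1\in s\mathcal K\text{ or }t_2\in s\mathcal K\}.$$

For $\xi\in\Gamma$ we therefore have $|\xi-\tau w|\ge c(\tau+|\xi|)$. Since $\hat D(t,s)=\hat S(t,b_2s,s)$, Fourier inversion shows that $D$ and its gradient are negligible. Define

$$F_1(x_1,x_2,z)=f(x_1)f(x_2)f(z)+\tau^{-1}\{S(x_1,x_2,z)-D(x_1,z+b_2x_2)\,g(x_2)\}.$$

The term in braces is even, bounded, supported in $[-1,1]^3$, and has gradient $O(\tau)$. Its integral over $x_2$, with $x_1$ and $z+b_2x_2$ held fixed, is zero. For large $\tau$, then, $F_1$ is a centered density with bounded Lipschitz constant. Under it, $X_1$ is exactly independent of $Z+b_2X_2$, so $\varepsilon^{(1)}$ is Markov for $G_1$.

Define $F_2$ symmetrically. Then $F_j$ does not depend on $b_j$, and $\|F_1-F_2\|_1$ is negligible.

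*Regularity.* Two integrations by parts show that the moments of $S$ up to order four are $O(\tau^{-2})$. So the moments of $F_1$ up to that order, and its regression coefficients, are within $O(\tau^{-3})$ of those of the product law. This gives the bounds on the covariance and on $\kappa_4$, and hence (R2).

For the margin, follow the three cases in the proof of Theorem 7. In the third case, a mixed fourth cumulant is bounded away from zero. The variables are bounded, so the total variation distance is bounded away from zero too.

In the first two cases, the residual equals $X_1$, $X_2$ or $Z$ up to a uniform error $O(\tau^{-3})$. At frequencies of order $\tau$, this changes characteristic functions by $O(\tau^{-2})$. Moreover, $\hat S$ is negligible on the coordinate axes, while

$$\hat S(2R\tau,2R\tau,0)\to\tfrac12,\qquad\hat S(0,2R\tau,\tau)\to\tfrac14 .$$

So the relevant joint characteristic function differs from the product of its marginals by at least $(1/4-o(1))/\tau$. The total variation distance is at least half of this, which exceeds $\eta$ for large $\tau$.

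*Lower bound.* For each $b$, generate $Y$ by (2), from either $F_1$ or $F_2$. The two laws of the sample are at total variation distance at most $n\|F_1-F_2\|_1$, which tends to zero because $\alpha<\alpha'$. So the two success probabilities sum to at most $1+o(1)$, uniformly in $b$. Averaging over $b\sim\nu^{\otimes2}$ yields an index $j$ and a value of $b_{3-j}$ with the stated bound. ∎

## 6. Discussion

Generic error moments do two jobs in the theory of bow-free graphs. They exclude two structural degeneracies, namely a linear regression hidden among the errors and a pair of interchangeable Gaussian errors. They also ensure that the relevant dependence is visible in moments. For light tails the second job is unnecessary for consistency, although Theorem 9 shows that the sample size can then be very large. Beyond the threshold of Theorem 8, excluding the structural degeneracies is not enough for any method.

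The estimator in Corollary 5 searches over all candidates, and we have not shown that BANG itself is consistent under regularity alone. It would be useful to know whether polynomially many tests suffice for regular light-tailed errors and graphs of bounded degree. It also remains open which bidirected graphs are sensitive to heavy tails. The empty graph is not, while the complete graph with one edge removed is, for $p\ge3$.

## References

- C. Bélisle, J.-C. Massé and T. Ransford (1997). When is a probability measure determined by infinitely many projections? *Ann. Probab.* 25.
- C. Brito and J. Pearl (2002). A new identification condition for recursive models with correlated errors. *Struct. Equ. Model.* 9.
- J. A. Cuesta-Albertos, R. Fraiman and T. Ransford (2007). A sharp form of the Cramér–Wold theorem. *J. Theoret. Probab.* 20.
- H. Dai, I. Albrecht, P. Spirtes and K. Zhang (2026). Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models. arXiv:2603.04780.
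- M. E. Davison (1983). The ill-conditioned nature of the limited angle tomography problem. *SIAM J. Appl. Math.* 43.
- K. Genin (2021). Statistical undecidability in linear, non-Gaussian causal models in the presence of latent confounders. *NeurIPS*.
- P. O. Hoyer, S. Shimizu, A. Kerminen and M. Palviainen (2008). Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *Int. J. Approx. Reason.* 49.
- A. E. Ingham (1934). A note on Fourier transforms. *J. London Math. Soc.* 9.
- A. M. Kagan, Yu. V. Linnik and C. R. Rao (1973). *Characterization Problems in Mathematical Statistics*. Wiley.
- Y. Liu, E. Robeva and H. Wang (2021). Learning linear non-Gaussian graphical models with multidirected edges. arXiv:2010.05306.
- G. Mesters, A. Ribot, A. Seigal and P. Zwiernik (2026). Causal discovery under mean independence and linearity. arXiv:2605.04381.
- Y. Morinishi and S. Shimizu (2025). Differentiable causal discovery of linear non-Gaussian acyclic models under unmeasured confounding. arXiv:2501.12854.
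- T. Richardson (2003). Markov properties for acyclic directed mixed graphs. *Scand. J. Statist.* 30.
- D. Schkoda, E. Robeva and M. Drton (2024). Causal discovery of linear non-Gaussian causal models with unobserved confounding. arXiv:2408.04907.
- K. Schmüdgen (2017). *The Moment Problem*. Springer.
- S. Shimizu, P. O. Hoyer, A. Hyvärinen and A. Kerminen (2006). A linear non-Gaussian acyclic model for causal discovery. *JMLR* 7.
- D. Tramontano, M. Drton and J. Etesami (2024). Parameter identification in linear non-Gaussian causal models under general confounding. arXiv:2405.20856.
- Y. S. Wang and M. Drton (2023). Causal discovery with unobserved confounding and non-Gaussian data. *JMLR* 24. arXiv:2007.11131.

## Appendix A. Proof from Section 2

### Proof of Proposition 1

*Construction.* Consider the quadratic forms on $\mathbb R^4$

$$\Delta_1=a_1^2,\quad\Delta_2=a_2^2,\quad\Delta_3=a_1a_2,\quad\Delta_4=(a_2+a_3)^2,\quad\Delta_5=(a_1+a_4)^2,\quad\Delta_6=a_3a_4 .$$

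The form $\Delta_0=\Delta_1+\Delta_2+\Delta_4+\Delta_5$ is positive definite.

Take independent, centered, finitely supported variables $\xi_1,\dots,\xi_6$ such that, for $3\le k\le8$, we have $\kappa_k(\xi_i)\ne0$ exactly when $k=i+2$. To obtain them, perturb one cumulant of the standard normal slightly. The Hankel matrix of moments up to order eight stays positive definite, so a finitely supported law has these moments (Schmüdgen, 2017). Rescale the $\xi_i$ so that $\Delta_0+\sum\xi_i\Delta_i$ is always positive definite.

Given $\xi$, let $(Y_1,Y_2,Z,Z')$ be centered Gaussian with this covariance form. Its log characteristic function is

$$-\tfrac12\Delta_0(a)+\sum_i\log\mathbb E\exp\{-\tfrac12\xi_i\Delta_i(a)\}.\tag{6}$$

The homogeneous part of (6) of degree $2(i+2)$ is a nonzero multiple of $\Delta_i^{i+2}$. The $\Delta_i$ have no common nonzero root, so no nonzero linear combination is Gaussian. Set

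$$Y_3=Y_2-\beta Y_1-Z,\qquad Y_4=Y_1-\beta'Y_2-Z',$$

and define

$$\mathcal L=\mathrm{span}(Y_1,Y_2-Z)=\mathrm{span}(Y_1,Y_3),\qquad\mathcal L'=\mathrm{span}(Y_2,Y_1-Z')=\mathrm{span}(Y_2,Y_4).$$

Then $\mathcal L\cap\mathcal L'=\{0\}$, and neither space contains $Z$ or $Z'$.

*Independent pairs.* We claim that two nonzero linear forms are independent exactly when one is a multiple of $Z$ and the other lies in $\mathcal L$, or one is a multiple of $Z'$ and the other lies in $\mathcal L'$.

At $a=(x,y,s-y,0)$, each of $\Delta_1,\dots,\Delta_6$ depends only on $s$ or only on $(x,y)$. By (6), $Z$ is jointly independent of $\mathcal L$. Symmetrically, $Z'$ is jointly independent of $\mathcal L'$. This also establishes the two representations.

Conversely, suppose the forms with coefficient vectors $a$ and $b$ are independent. With $k=i+2$, (6) gives

$$\Delta_i(sa+tb)^k=\Delta_i(a)^ks^{2k}+\Delta_i(b)^kt^{2k}.$$

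If both coefficients on the right were nonzero, the right side would have no repeated factor. So each $\Delta_i(sa+tb)$ is a multiple of $s^2$ or of $t^2$.

For $i=1,2,3$ this gives $a_1b_1=a_2b_2=a_1b_2+a_2b_1=0$. Hence, after possibly exchanging $a$ and $b$, we have $a_1=a_2=0$. For $i=4,5$ it then gives

$$a_3(b_2+b_3)=0,\qquad a_4(b_1+b_4)=0 .$$

If $a_3a_4\ne0$, then $i=6$ forces $b_3=b_4=0$, and so $b=0$, which is excluded. If only $a_3$ is nonzero, then $i=6$ forces $b_4=0$. Together with $b_2+b_3=0$, this puts the second form in $\mathcal L$. The remaining case is symmetric.

*Regularity.* By symmetry it suffices to treat the first representation, whose errors are $(Y_1,Z,Y_3,Y_4)$. Condition (R2) holds because no error is Gaussian. Note that

$$Z'=(1-\beta\beta')Y_1-\beta'Z-\beta'Y_3-Y_4$$

involves at least three errors. Suppose $r=r(x|C)$ is independent of $\varepsilon_C$, and $w\in C$ is a sibling of $x$. The claim leaves three possibilities.

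- If $\varepsilon_w=Z$, then $x=4$. So $r$ involves $Y_4$ and is not in $\mathcal L$.
- If $r$ is a multiple of $Z$, then $x=2$ and $w=4$. But $Y_4\notin\mathcal L$.
- If $r$ is a multiple of $Z'$, then all regressors lie in $\mathcal L'$. So $C=\{4\}$, and $r$ involves at most two errors.

Each is a contradiction, so (R1) holds.

*Sparsity.* In any representation, the errors are linearly independent, and each non-sibling pair includes an error that is a multiple of $Z$ or $Z'$. Each of these two forms is independent of at most two errors. So three non-sibling pairs would require multiples of both to be errors, say at nodes $x$ and $x'$.

Because $Z=Y_2-\beta Y_1-Y_3$, the node $x$ lies in $\{1,2,3\}$ and has the other two as parents. Likewise, $x'$ lies in $\{1,2,4\}$ and has the other two as parents. Since $Z$ and $Z'$ are dependent, $x$ and $x'$ are siblings, so neither is a parent of the other. This forces $x=3$ and $x'=4$. Then node 1 is a parent of both, and its error lies in $\mathcal L\cap\mathcal L'=\{0\}$, which is impossible. So at most two of the six pairs are non-siblings. ∎

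## Appendix B. Proofs from Section 3

### Proof of Lemma 2

Let $U_v$ be the set of weights at which $M_x$ is invertible for all $x\preceq v$. By (1), it is Zariski open, and the coefficients of these $\gamma_x$ in terms of $\varepsilon$ are rational functions of $B$ on it.

We proceed along $\prec$. Suppose that for every $x\prec v$ we have $0\in U_x$, $C_x\cap\mathrm{sib}(x)=\emptyset$, and $\gamma_x=\varepsilon_x$ at $B=0$. Then, at $B=0$, the matrix $M_v$ is the covariance of $\varepsilon_{C_v}$. Hence $0\in U_v$.

Suppose $(\gamma_x)_{x\preceq v}$ fails to be Markov at some point of $U_v$. Because the tails are light, some mixed moment that should factorize does not do so at that point. The discrepancy is a nonzero rational function of $B$, so the candidate is of the first kind.

Otherwise the Markov property holds on all of $U_v$. At $B=0$, it says that $\gamma_v=r(v|C_v)$ is independent of $\varepsilon_{C_v}$. By (R1), $C_v\cap\mathrm{sib}(v)=\emptyset$ and $\gamma_v=\varepsilon_v$ at $B=0$, so the induction continues.

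If it passes the last node, then every pair that is non-adjacent in $H'$ is non-adjacent in $H$, and the candidate is of the second kind. ∎

### Proof of Lemma 3

Rescale the variables so that the errors have unit variance. Suppose that $u\to v$ is an edge of $G$ but $v\prec u$. Since $G$ is bow-free, $u$ and $v$ are not siblings.

Give this edge weight $\beta$ and all other edges weight zero. Because $U$ is Zariski open and contains $0$, all but finitely many $\beta$ give a point of $U$, and we consider only these. Now $Y_v=\varepsilon_v+\beta\varepsilon_u$, and $Y_x=\varepsilon_x$ for $x\neq v$.

We show by induction along $\prec$ that

$$\gamma_v=\varepsilon_v+\beta\varepsilon_u,\qquad\gamma_u=\frac{\varepsilon_u-\beta\varepsilon_v}{1+\beta^2},\qquad\gamma_x=\varepsilon_x\quad(x\ne u,v).$$

At node $x$, write $W=C_x\setminus\{u,v\}$. By induction, $\gamma_W=\varepsilon_W$. We also know that $\varepsilon_x$ is independent of $\varepsilon_{C_x}$, and that $\gamma_x$ is independent of $\gamma_{C_x}$.

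**Case 1: $x=v$.** Here $C_v=W$ and $\gamma_v=\varepsilon_v+\beta\,r(u|W)$. Dividing by $\beta$ and letting $\beta\to\infty$ shows that $r(u|W)$ is independent of $\varepsilon_W$. By (R1), $W$ contains no sibling of $u$, and $\gamma_v$ has the stated form.

**Case 2: $x=u$.** Here $C_u=W\cup\{v\}$, and $\gamma_u$ is the least squares residual of $\varepsilon_u$ on $(Y_v,\varepsilon_W)$. With $\sigma^2=\mathrm{Var}\,r(v|W)$,

$$\gamma_u=\frac{\sigma^2\varepsilon_u-\beta\,r(v|W)}{\sigma^2+\beta^2}.$$

Multiplying by $\beta$ and letting $\beta\to\infty$ shows that $r(v|W)$ is independent of $\varepsilon_W$. So $W$ contains no sibling of $v$, and $\gamma_u$ has the stated form. Since $\gamma_u$ and $\gamma_v$ are independent for some $\beta\ne0$, the Darmois–Skitovich theorem shows that $\varepsilon_u$ and $\varepsilon_v$ are Gaussian.

In the remaining cases, $x\notin\{u,v\}$.

**Case 3: $C_x$ contains both or neither of $u,v$.** Then $\gamma_{C_x}$ is a linear function of $\varepsilon_{C_x}$, so it is uncorrelated with $Y_x=\varepsilon_x$. Hence $d_x=0$.

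**Case 4: $C_x=W\cup\{v\}$.** Then $\gamma_x$ is the least squares residual of $\varepsilon_x$ on $(\varepsilon_u+\varepsilon_v/\beta,\ \varepsilon_W)$, and it is independent of these regressors. Letting $\beta\to\infty$ shows that $r(x|W\cup\{u\})$ is independent of $\varepsilon_{W\cup\{u\}}$. By (R1), $x\notin\mathrm{sib}(u)$. So $\varepsilon_x$ is uncorrelated with the regressors, and $\gamma_x=\varepsilon_x$.

**Case 5: $C_x=W\cup\{u\}$.** We show that this case cannot occur. Since $v\prec u\prec x$ and $v\notin C_x$, the nodes $x$ and $v$ are siblings. Orthogonality to $\varepsilon_W$ gives $\gamma_x=\varepsilon_x-\delta\,r(u|W)$ for some $\delta$ depending on $\beta$.

Suppose $\delta\ne0$. Since $\varepsilon_x$ is independent of $(\varepsilon_u,\varepsilon_W)$ and $\gamma_x$ is independent of $\varepsilon_W$, all mixed cumulants of $r(u|W)$ and $\varepsilon_W$ vanish. Light tails and (R1) then give $r(u|W)=\varepsilon_u$. So $\gamma_x=\varepsilon_x-\delta\varepsilon_u$ whether or not $\delta=0$. Orthogonality to $\gamma_u$ gives $\delta=-\beta\omega$, where $\omega=\mathbb E(\varepsilon_x\varepsilon_v)$.

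By Case 2, $\varepsilon_u-\beta\varepsilon_v$ and $\varepsilon_u$ are Gaussian. The first is independent of $\gamma_x$, and the second is independent of $\varepsilon_x$. Hence, for $k\ge3$,

$$\kappa_k\big(s\varepsilon_x+(t+\beta\omega s)\varepsilon_u-\beta t\,\varepsilon_v\big)=s^k\kappa_k(\gamma_x)=s^k\kappa_k(\varepsilon_x).$$

The map $(s,t,\beta)\mapsto(s,\ t+\beta\omega s,\ -\beta t)$ has Jacobian determinant $\beta\omega s-t$, so these coefficient vectors fill a set with nonempty interior. We obtain the polynomial identity

$$\kappa_k(c_1\varepsilon_x+c_2\varepsilon_u+c_3\varepsilon_v)=c_1^k\,\kappa_k(\varepsilon_x).$$

Consequently $r(x|\{v\})=\varepsilon_x-\omega\varepsilon_v$ and $\varepsilon_v$ have no nonzero mixed cumulant of order three or more. They are also uncorrelated, so they are independent. This contradicts (R1).

This completes the induction. Now let $x\notin\{u,v\}$.

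- Suppose $x\notin\mathrm{sib}(v)$. If $x\prec v$, then Case 1 gives $x\notin\mathrm{sib}(u)$. If $v\prec x$, then either $u\in C_x$ or Case 4 applies, and again $x\notin\mathrm{sib}(u)$.
- Suppose $x\notin\mathrm{sib}(u)$. If $x\prec u$, then Case 2 gives $x\notin\mathrm{sib}(v)$. If $u\prec x$, then $v\in C_x$ because Case 5 cannot occur, and again $x\notin\mathrm{sib}(v)$.

So $u$ and $v$ have the same siblings and Gaussian errors, contradicting (R2). ∎

## Appendix C. Proof from Section 4

### Proof of Lemma 6

For $j\ge1$, let $x_j=\inf\{x\ge1:Q(x)\ge j\}$. For $x\ge1$, the number of $x_j\le x$ is $\lfloor Q(x)\rfloor$. Therefore

$$\sum_j\frac1{x_j}\le\int_1^\infty\frac{Q(x)}{x^2}\,dx<\infty .$$

Choose $J$ with $\sum_{j\ge J}2e/x_j\le\rho$, and put

$$g_0(x)=\prod_{j\ge J}\Big(\frac{\sin(ex/x_j)}{ex/x_j}\Big)^2 .$$

Every factor is at most one, and those with $x_j\le|x|$ are at most $e^{-2}$. For $|x|\ge1$ there are at least $Q(|x|)-J$ factors of the latter kind. Hence $g_0\le Ce^{-Q(|x|)}$. The first factor makes $g_0$ integrable.

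Moreover, $g_0$ is the characteristic function of a sum of independent triangular variables on the intervals $[-2e/x_j,2e/x_j]$. By Fourier inversion, $\hat g_0/(2\pi)$ is the density of this sum, so it is nonnegative and supported in $[-\rho,\rho]$. Take $g=g_0/\int g_0$. ∎
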